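# Exact convergence rates for the estimation of risk contributions with MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value-at-risk (VaR) contributions can be estimated by running the Metropolis-Hastings (MH) algorithm on the distribution of the losses given their sum. For nonnegative losses, Koike and Minami proved a $\sqrt N$-central limit theorem (CLT) under boundedness conditions on the densities. We determine how far this result extends. We assume that the marginal densities behave like powers at zero, that the lower tail of the copula has a gauge function, and that the proposal is comparable to a Dirichlet density, as Gaussian random walk and uniform proposals are. The error after $N$ steps is then $N^{-1/\max(2,\Lambda)+o(1)}$ in probability, for an explicit exponent $\Lambda$. For $d$ Pareto losses with a $t_\nu$-copula and a Gaussian random walk or uniform proposal, $\Lambda=(d-1)\nu/(\nu+1)$. With $\nu=4$, the CLT therefore holds for three losses and fails for four or more. Tuning a Dirichlet proposal is no remedy in high dimensions. For identical finite-mean Pareto margins with a Clayton copula, or a positively equicorrelated Gaussian or $t$-copula, every independent Dirichlet proposal has asymptotic variance at least $(d/C)^d$.

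*Keywords:* Value-at-risk; Risk contributions; Copulas; Metropolis-Hastings algorithm; Gauge functions; Lower bounds

*JEL Classification:* C58, C63

## 1. Introduction

Once the economic capital of a portfolio has been fixed, it must be attributed to the individual exposures. When the capital is the *value-at-risk (VaR)*, the *Euler principle* of Tasche (1999) charges each exposure its expected loss given that the total loss equals the VaR. This event has probability zero, so crude Monte Carlo and the kernel estimator of Tasche (2009) use nearby samples, at the price of a bias.

Koike and Minami (2019) proposed to simulate the conditional distribution itself with the *Metropolis-Hastings (MH) algorithm*. For nonnegative losses, they proved a *central limit theorem (CLT)* under a condition that bounds the copula density near the lower corner. They observed that the condition excludes the $t$- and survival Gumbel copulas, and suggested Dirichlet proposals for copulas with lower tail dependence. Their guidelines favour random walk or simple independent proposals under positive dependence, and uniform or Dirichlet proposals for other nonnegative losses. Koike and Hofert (2020, 2021) extended the method to other allocations and studied the modes of the target. To our knowledge, the rate of the estimator has not been determined for copulas with unbounded densities.

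The general theory of Markov chain Monte Carlo (MCMC) indicates what can go wrong. Roberts (1999) showed that long runs of rejections can destroy the CLT, and Brešar et al. (2026) gave drift criteria for its failure. For independent proposals, Deligiannidis and Lee (2018) characterized finiteness of the asymptotic variance by a second moment of the importance weight. Given moments of this weight, Deligiannidis et al. (2026) bounded the total variation distance of the chain and the error of importance sampling. Brown (2026) bounded from both sides the worst error of the independence sampler over bounded test functions. These results do not tell which risk models are affected. Nor do they give the typical error of a given VaR contribution under a random walk proposal.

In this paper, we answer both questions for nonnegative losses whose densities behave like powers at zero. The rate is governed by one number $\Lambda$, obtained by maximizing a linear function over part of the *limit set* of the copula. For Pareto margins and Gaussian random walk or uniform proposals, $\Lambda$ grows linearly in the portfolio size $d$ under $t$-, Clayton, and positively equicorrelated Gaussian copulas. The exponent of convergence is then of order $1/d$. For exchangeable versions of these models, we also show that independent Dirichlet proposals can make the asymptotic variance finite only by leaving it superexponential in $d$.

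The $t_\nu$-copula illustrates the mechanism. Consider the scenarios in which one exposure bears almost the whole loss and all others lose less than $\varepsilon$. They occupy a volume of order $\varepsilon^{d-1}$, but their conditional probability is of order $\varepsilon^{1+1/\nu}$. A bounded proposal is unlikely to find them in $N$ steps if $\varepsilon\ll N^{-1/(d-1)}$. The missed probability, $N^{-(1+1/\nu)/(d-1)}$, turns out to give the rate whenever it exceeds $N^{-1/2}$.

Sections 2 and 3 recall the problem and the estimator. Section 4 states the rate, and section 5 applies it to standard risk models and to the choice of proposal. Section 6 concludes. The longer proofs are in appendices A and B.

## 2. Capital allocation problem

Let $X=(X_1,\dots,X_d)$, $d\ge3$, be nonnegative losses with total $S$ and joint density

$$f_X(x)=c(F_1(x_1),\dots,F_d(x_d))\,f_1(x_1)\cdots f_d(x_d),$$

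where $c$ is a copula density. As in Koike and Minami (2019), $v=\mathrm{VaR}_p(S)>0$ is treated as a known constant. We equip the simplex

$$E=\{x\in(0,\infty)^d:\ x_1+\dots+x_d=v\}$$

with the Lebesgue measure $dx$ of any $d-1$ of its coordinates. The choice of coordinates does not matter. The conditional density of $X$ given $S=v$ and the vector of *VaR contributions* are

$$\pi(x)=\frac{f_X(x)}{f_S(v)},\qquad \mathrm{AC}=\int_E x\,\pi(x)\,dx,\qquad\text{where}\quad f_S(v)=\int_Ef_X(x)\,dx .$$

A density and its measure are denoted by the same letter, and $x_{-i}$ is $x$ without its $i$th component. We write $A\asymp B$ if $A/B$ lies between two positive constants. The constant $C$ may change from line to line.

## 3. The MH estimator

For $x\in E$, let $q(x,\cdot)$ be a probability density on the hyperplane containing $E$.

**Algorithm 1:** (MH estimator of VaR contributions)

1. Fix $X^{(0)}\in E$.
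2. Given $X^{(n)}=x$, draw $y\sim q(x,\cdot)$. If $y\in E$, set $X^{(n+1)}=y$ with probability
$$\min\left\{1,\ \frac{f_X(y)q(y,x)}{f_X(x)q(x,y)}\right\}.$$
In all other cases, set $X^{(n+1)}=x$.
3. Return $\widehat{\mathrm{AC}}_N=N^{-1}\sum_{n=1}^NX^{(n)}$.

Theorem A.1 of Koike and Minami (2019) gives the $\sqrt N$-CLT under three conditions:

- (C1) $q$ is bounded away from zero on the simplex.
- (C2) Each $f_j$ is positive and bounded on $[0,v]$.
- (C3) $c$ is positive and bounded on $\prod_j[0,F_j(v)]$.

## 4. Rate of convergence

### 4.1. Assumptions and setup

For $b\in(0,\infty)^d$, let $g(x)\propto\prod_jx_j^{b_j-1}$ be the Dirichlet density on $E$. If $U$ has density $c$, then $(-\log U_1,\dots,-\log U_d)$ has density

$$\tilde c(s)=c(e^{-s_1},\dots,e^{-s_d})\,e^{-s_1-\dots-s_d}.$$

**Assumption 1.**

(i) For each $j$, $F_j(v)<1$, and $f_j$ is continuous with $f_j(x)\asymp x^{a_j-1}$ on $(0,v]$ for some $a_j>0$.

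(ii) The density $c$ is continuous and positive on $(0,1)^d$. There is a continuous function $I$ on $[0,\infty)^d$, positively homogeneous of degree one, such that
$$-\log\tilde c(s)=I(s)+o(|s|)\quad\text{as }|s|\to\infty,$$
uniformly on $\{l\le\min_js_j\le L\}$ for all $0<l<L<\infty$.

(iii) There are constants $0<c_1\le1\le c_2$ such that $c_1g(y)\le q(x,y)\le c_2g(y)$ for all $x,y\in E$.

Part (i) holds with $a_j=1$ for exponential margins and for the Pareto margins $F(x)=1-(1+x/\gamma)^{-\kappa}$. It also covers gamma and Weibull margins.

The function $I$ in (ii) is the *gauge function* of the lower tail, and $\{I\le1\}$ is the limit set. Both notions come from extreme value theory; see Nolde (2014) and Nolde and Wadsworth (2022).

Part (iii) holds for independent Dirichlet proposals. With $b=(1,\dots,1)$, it holds for every bounded proposal satisfying (C1). This includes the uniform proposal and every nondegenerate Gaussian random walk.

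Put $\beta_j=b_j/a_j$ and $\partial=\{s\in[0,\infty)^d:\ s\ne0,\ \min_js_j=0\}$. We first note that

$$I(s)\ge\max_js_j,\qquad s\in\partial. \tag{1}$$

Indeed, by (ii), the box $\prod_j[Rs_j+1,Rs_j+2]$ has $\tilde c$-probability $e^{-RI(s)+o(R)}$ as $R\to\infty$. This is at most $e^{-R\max_js_j}$, because the margins of $\tilde c$ are standard exponential. We may therefore define

$$\Lambda=\max_{s\in\partial}\frac{\beta_1s_1+\dots+\beta_ds_d}{I(s)},\qquad \Lambda_*=\max(2,\Lambda). \tag{2}$$

### 4.2. The exact rate

**Theorem 4.1.** *Under Assumption 1, the following hold for every initial value in $E$ and every $j$, as $N\to\infty$.*

*(a) In probability,*
$$\frac{\log|\widehat{\mathrm{AC}}_{N,j}-\mathrm{AC}_j|}{\log N}\longrightarrow-\frac1{\Lambda_*}.$$

*(b) The mean squared error is*
$$\mathbb E\big[(\widehat{\mathrm{AC}}_{N,j}-\mathrm{AC}_j)^2\big]=N^{-1/(\Lambda_*-1)+o(1)}.$$

*(c) If $\Lambda<2$, then $\sqrt N(\widehat{\mathrm{AC}}_N-\mathrm{AC})$ converges in law to a centred normal vector. If $\Lambda>2$, then $\sqrt N\,|\widehat{\mathrm{AC}}_{N,j}-\mathrm{AC}_j|\to\infty$ in probability.*

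The exponent depends neither on the confidence level nor on the step size of a Gaussian random walk. By (a), the slow rate occurs with probability tending to one. By (b), the root mean squared error decays more slowly still when $\Lambda>2$, because of rare runs that stay at one point most of the time.

### 4.3. Lower bounds for related methods

Lower bounds with the same exponents survive when only the upper bound in Assumption 1 (iii) is kept.

**Theorem 4.2.** *Suppose that Assumption 1 (i) and (ii) hold and that $\Lambda>2$. Fix $j$.*

*(a) If $q(x,y)\le c_2g(y)$ on $E\times E$ and $X^{(0)}\sim\pi$, then*
$$\mathbb E\big[(\widehat{\mathrm{AC}}_{N,j}-\mathrm{AC}_j)^2\big]\ge N^{-1/(\Lambda-1)-o(1)}.$$

*(b) Consider a procedure that sees its target only through an unnormalized density, evaluated at a fixed initial point and at $N$ random points. Suppose that each random point has, given the past, a density at most $c_2g$ on $E$. For every $\varepsilon>0$, there are densities $\pi_N$ with $\pi/2\le\pi_N\le2\pi$ for which the following holds. For at least one of the targets $\pi$ and $\pi_N$, the error in estimating the $j$th component of the mean exceeds $N^{-1/\Lambda-\varepsilon}$ with probability at least $1/2-o(1)$.*

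With $b=(1,\dots,1)$, part (a) covers the Metropolis-adjusted Langevin algorithm with a fixed step size. Part (b) covers reweighting, recycling of rejected proposals, and adaptation that respects the density bound. It is a local worst-case statement, and $\pi_N$ need not come from the same copula family as $\pi$.

## 5. Application to risk models

### 5.1. Exponents of standard copulas

**Theorem 5.1.** *The copulas in Table 1 satisfy Assumption 1 (ii) with the stated function $I$. If $\beta=(1,\dots,1)$, then $\Lambda$ takes the stated value.*

**Table 1.** The correlation matrix $P$ is positive definite, $m(s)=\max_js_j$, and square roots are componentwise.

| Copula | $I(s)$ | $\Lambda$ |
|---|---|---|
| $t_\nu$, any $P$ | $m(s)+\nu^{-1}\sum_j\{m(s)-s_j\}$ | $(d-1)\nu/(\nu+1)$ |
| Clayton, $\theta>0$ | $m(s)+\theta\sum_j\{m(s)-s_j\}$ | $(d-1)/(1+\theta)$ |
| Gaussian, any $P$ | $\sqrt s^{\,\mathsf T}P^{-1}\sqrt s$ | $\max_{z\in\partial}z^{\mathsf T}z/z^{\mathsf T}P^{-1}z$ |
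| Gaussian, all correlations $\rho\in[0,1)$ | as above | $(1-\rho)\{1+(d-1)\rho\}$ |
| Gumbel, $\theta>1$ | $(\sum_js_j^\theta)^{1/\theta}$ | $(d-1)^{1-1/\theta}$ |
| Survival Clayton, $\theta>0$ | $\sum_js_j$ | $1$ |
| Survival Gumbel, $\theta>1$ | $\theta\sum_js_j$ | $1/\theta$ |

Most of these gauge functions are familiar from the literature on limit sets. Only their values on $\partial$ matter here, and we verify the uniform form that we need.

*Proof.* Let $u_j=e^{-s_j}$ with $l\le\min_js_j\le L$.

For the $t$-copula, the $t_\nu$-quantile $z_j$ of $u_j$ satisfies $1+|z_j|\asymp e^{s_j/\nu}$, and
$$c(u)\asymp(1+|z|)^{-\nu-d}\prod_j(1+|z_j|)^{\nu+1}.$$
For the Clayton copula,
$$c(u)\asymp\Big(\sum_ju_j^{-\theta}-d+1\Big)^{-1/\theta-d}\prod_ju_j^{-\theta-1}.$$
Writing $\theta=1/\nu$ in the first case, both give $\tilde c(s)\asymp\exp\{-(1+d\theta)m(s)+\theta\sum_js_j\}$. If $s\in\partial$ and $m(s)=1$, then $\sum_js_j\le d-1$ and $I(s)\ge1+\theta$. Both are equalities at $s=(0,1,\dots,1)$.

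For the Gaussian copula, $z_j=-\Phi^{-1}(u_j)=\sqrt{2s_j}+O(1)$, and $\log c(u)=\text{const}-z^{\mathsf T}P^{-1}z/2+|z|^2/2$. This gives $I$, with error $O(1+|s|^{1/2})$. On the face $z_i=0$, the form $z^{\mathsf T}P^{-1}z$ is given by the inverse of the conditional covariance matrix of the other components given the $i$th. Under equicorrelation, that covariance matrix is $(1-\rho)\mathrm{Id}+\rho(1-\rho)\mathbf 1\mathbf 1^{\mathsf T}$, of order $d-1$. Its largest eigenvalue is the stated number, and the corresponding eigenvector is positive.

For the Gumbel copula, let $\psi(t)=\exp(-t^{1/\theta})$. Then
$$\tilde c(s)=\Big|\psi^{(d)}\Big(\sum_js_j^\theta\Big)\Big|\prod_j\theta s_j^{\theta-1}.$$
The function $|\psi^{(d)}|$ is positive and continuous on $(0,\infty)$, and is asymptotic to $\theta^{-d}t^{d/\theta-d}\psi(t)$ at infinity. This gives $I$, with error $O(\log|s|)$. Hölder's inequality gives $\Lambda$.

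For the survival Gumbel copula, apply the same formula at $y_j=-\log(1-u_j)\asymp u_j$. Since $\sum_jy_j^\theta\asymp1$, we obtain $c(u)\asymp\prod_ju_j^{\theta-1}$. Finally, the survival Clayton density is continuous and positive on $[0,e^{-l}]^d$, so $c(u)\asymp1$. ∎

**Example 1.** Risk model (2) of Koike and Minami (2019) has Pareto margins, a $t_4$-copula and $d=3$, and violates (C3). With a Gaussian random walk, or a Dirichlet proposal with all $b_j\le1$, we have $\Lambda\le8/5$. The CLT therefore holds.

This is a feature of three-dimensional portfolios, since (1) gives $\Lambda\le d-1$ whenever all $\beta_j\le1$. For the same margins and a $t_4$-copula with any correlation matrix, Gaussian random walk and uniform proposals have the following rates, up to factors $N^{o(1)}$.

| $d$ | 3 | 4 | 5 | 10 | 100 |
|---|---|---|---|---|---|
| Error | $N^{-1/2}$ | $N^{-5/12}$ | $N^{-5/16}$ | $N^{-5/36}$ | $N^{-5/396}$ |
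| Mean squared error | $N^{-1}$ | $N^{-5/7}$ | $N^{-5/11}$ | $N^{-5/31}$ | $N^{-5/391}$ |

From $d=5$ on, the error decays more slowly than the rate $N^{-2/5}$ that kernel regression attains under its usual smoothness conditions.

**Remark 1** (The role of tail dependence). Lower tail dependence is neither necessary nor sufficient for the CLT to fail. Let $\beta=(1,\dots,1)$. The survival Gumbel copula has lower tail dependence, yet the CLT holds in every dimension. The Gaussian copula with $\rho=1/2$ and the Gumbel copula with $\theta=2$ have none, yet the CLT fails for $d\ge8$ and $d\ge6$, respectively. These two examples also show that positive dependence does not protect the random walk proposal.

### 5.2. Choice of the proposal distribution

By (2), a Dirichlet proposal with sufficiently small parameters always restores the CLT under Assumption 1. This confirms the suggestion of Koike and Minami (2019) for each fixed $d$. We now show what it costs as $d$ grows.

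As a benchmark, we use the following *leave-one-out proposal*. Draw $X\sim f_X$ and a uniform index $i$, and replace $X_i$ by $v-\sum_{k\ne i}X_k$. On $E$, the proposal density is
$$g_*(x)=\frac1d\sum_{i=1}^df_{-i}(x_{-i}),$$
where $f_{-i}$ is the density of $X_{-i}$. Its analysis rests on singling out the largest loss, an idea of Asmussen and Kroese (2006).

Let $\sigma_j^2=\lim_NN\operatorname{Var}(\widehat{\mathrm{AC}}_{N,j})\in[0,\infty]$ be the asymptotic variance of the stationary chain.

**Theorem 5.2.** *Fix $p\in(0,1)$ and a common Pareto margin with $\kappa>1$. Let the copula be Clayton, or Gaussian or $t$ with all correlations equal to $\rho\in(0,1)$, with parameters not depending on $d$. There is a constant $C$ such that, for all $d\ge3$ and all $j$:*

*(a) every independent Dirichlet proposal has $\sigma_j^2\ge(d/C)^d$;*

*(b) the leave-one-out proposal has $\sigma_j^2\le d^C$.*

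In (a), the parameters $b_1,\dots,b_d$ may be unequal and may depend on $d$ in any way. Covering the vertices of the simplex forces their sum to stay bounded, and the proposal then almost never visits the centre. Part (b) shows that this cost comes from the proposal and not from the allocation problem.

## 6. Concluding remarks

Under Assumption 1, the CLT for the MH estimator extends to all models with $\Lambda<2$ and to none with $\Lambda>2$. Beyond this threshold, the error is $N^{-1/\Lambda+o(1)}$. The exponent is determined by the model and the proposal, so it can be examined before any simulation is run.

The results have several limits. At $\Lambda=2$, we obtain the rate $N^{-1/2+o(1)}$ but do not decide the CLT. Theorem 4.1 is asymptotic and does not say at which sample size the slow rate becomes visible. We do not cover lognormal margins, componentwise or Hamiltonian updates, or losses supported on the whole real line. The last case includes the empirical study of Koike and Minami (2019). These settings, and the limit distribution for $\Lambda>2$, are left for future research.

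## Appendix A: Rate of convergence

In this appendix, constants may depend on the model, the proposal and the initial value. Put $w=\pi/g$ and $W=\max(1,w)$. Let $\alpha=\Lambda/(\Lambda-1)$ if $\Lambda>1$, and $\alpha=\infty$ otherwise. With $\alpha_*=\min(\alpha,2)$, we have

$$1-\frac1{\alpha_*}=\frac1{\Lambda_*},\qquad \alpha_*-1=\frac1{\Lambda_*-1}.$$

We use two classical facts on the partial sums $M_n$ of i.i.d. copies of a real random variable $\xi$. First, if $\mathbb E\xi=0$ and $1<r\le2$, the inequalities of von Bahr and Esseen (1965) and Doob give

$$\mathbb E\max_{k\le n}|M_k|^r\le C_r\,n\,\mathbb E|\xi|^r. \tag{A1}$$

Second, let $Q(\xi,\lambda)=\sup_a\mathbb P(a\le\xi\le a+\lambda)$. The Kolmogorov–Rogozin inequality (Petrov 1995, chapter 2) states that, with an absolute constant $C$,

$$Q(M_n,t)\le C\,\frac t\lambda\,\big[n\{1-Q(\xi,\lambda)\}\big]^{-1/2},\qquad0<\lambda\le t. \tag{A2}$$

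### A.1. The tail of the weight

Since $\mathrm{AC}\in E$, the number $c_0=\frac12\min_j\min(\mathrm{AC}_j,v-\mathrm{AC}_j)$ belongs to $(0,v/4]$.

**Lemma A.1.** *Suppose that Assumption 1 (i) and (ii) hold.*

*(a) For $1\le r<\alpha$, $\int_Ew^rg\,dx<\infty$.*

*(b) If $\Lambda>1$, there are sets $B_t\subset E$ with $g(B_t)=t^{-\alpha+o(1)}$ as $t\to\infty$ and $w\ge t$ on $B_t$. On $B_t$, each $x_j-\mathrm{AC}_j$ has constant sign and modulus at least $c_0$.*

*Proof.* The sets $E_i=\{x\in E:x_i\ge v/d\}$ cover $E$. On $E_i$, use the coordinates $s_j=-\log F_j(x_j)$ for $j\ne i$, and put $s_i=0$. By (i), $x_j\asymp e^{-s_j/a_j}$ and $|dx_j/ds_j|\asymp x_j$ for $j\ne i$. Moreover, $x_i$, $f_i(x_i)$ and $-\log F_i(x_i)$ are all $\asymp1$.

Every $-\log F_j(x_j)$ is at least $-\log F_j(v)>0$, so (ii) applies. By continuity and homogeneity, a bounded change of $s$ changes $I(s)$ by $o(|s|)$. Hence, uniformly on $E_i$,

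$$g(x)\,dx\asymp e^{-\beta\cdot s}\,ds_{-i},\qquad f_X(x)\,dx\asymp e^{-I(s)+o(|s|)}\,ds_{-i}. \tag{A3}$$

Together with (1), this shows in particular that $0<f_S(v)<\infty$.

(a) In these coordinates, the integrand is at most a constant times
$$e^{-rI(s)+(r-1)\beta\cdot s+o(|s|)}\le e^{-\{r-(r-1)\Lambda\}I(s)+o(|s|)}.$$
The number in braces is positive for $1\le r<\alpha$. Integrability follows from (1).

(b) Choose a maximizer $s^*$ in (2) with $I(s^*)=1$, and an index $i$ with $s_i^*=0$. For $R\ge0$, consider the box
$$Rs_j^*+L\le s_j\le Rs_j^*+L+1,\qquad j\ne i.$$
Fix $L$ so large that $\sum_{j\ne i}x_j\le c_0$ on all these boxes. They then describe subsets of $E_i$ on which $x_i\ge\mathrm{AC}_i+c_0$ and $x_j\le\mathrm{AC}_j-c_0$ for $j\ne i$.

By (A3), the box has $g$-probability $\asymp e^{-\Lambda R}$, and $w=e^{(\Lambda-1)R+o(R)}$ uniformly on it. Let $B_t$ be the box with the smallest integer $R$ for which $w\ge t$ throughout. Then $R\sim(\log t)/(\Lambda-1)$, which gives the claim. ∎

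### A.2. Proof of Theorem 4.2

The density of an accepted move from $x$ to $y\in E$ is

$$k(x,y)=\min\left\{q(x,y),\ \frac{\pi(y)q(y,x)}{\pi(x)}\right\}.$$

If $q(y,x)\le c_2g(x)$, the probability of leaving $x$ satisfies

$$\varrho(x):=\int_Ek(x,y)\,dy\le\frac{c_2}{w(x)}. \tag{A4}$$

(a) We use the holding argument of Roberts (1999). From any point of $B_{2c_2N}$, the first $N$ proposals are all rejected with probability at least $1/2$. The error is then at least $c_0$. Since $\pi(B_t)\ge t\,g(B_t)$, the mean squared error is at least
$$\tfrac12c_0^2\,\pi(B_{2c_2N})\ge N^{1-\alpha-o(1)}.$$

(b) We alter the target on a set that is unlikely to be visited. Such sets also drive the lower bounds of Chatterjee and Diaconis (2018) and Brown (2026).

Let $t=N^{(1+\varepsilon)/\alpha}$, and let $\pi_N$ be proportional to $(1+1_{B_t})f_X$. The $j$th components of the two means differ by

$$\frac{\big|\int_{B_t}(x_j-\mathrm{AC}_j)\pi(x)\,dx\big|}{1+\pi(B_t)}\ge\frac{c_0}2\pi(B_t)\ge N^{-(1+\varepsilon)/\Lambda-o(1)}.$$

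For large $N$, this exceeds $2N^{-1/\Lambda-\varepsilon}$, and the initial point lies outside $B_t$. Run the procedure on $f_X$ and on $(1+1_{B_t})f_X$ with the same random numbers. The outputs agree unless a point falls in $B_t$, which has probability at most $c_2Ng(B_t)\to0$. A common output cannot be within $N^{-1/\Lambda-\varepsilon}$ of both means. ∎

### A.3. Regeneration

From now on, all of Assumption 1 is in force. Let $m_0=\int_E\min(g,\pi)\,dx$, and define the probability density
$$\eta=\frac{\min(g,\pi)}{m_0}=\frac{\pi}{m_0W}.$$
By (iii), $k(x,y)$ lies between $c_1$ and $c_2$ times $g(y)\min\{1,w(y)/w(x)\}$. Using also (A4), we obtain

$$\frac{c_1m_0}{W(x)}\,\eta(y)\le k(x,y)\le c_2\max\Big\{1,\frac1{w(x)}\Big\}\eta(y),\qquad \frac{c_1m_0}{W(x)}\le\varrho(x)\le\frac{c_2}{W(x)}. \tag{A5}$$

The successive distinct states of the MH chain form the *jump chain* $(Y_i)$, with transition density $k(x,y)/\varrho(x)$. By detailed balance, it has the invariant density $\tilde\pi=\varrho\pi/\int\varrho\pi$, and (A5) gives $\tilde\pi\asymp\eta$. Given the jump chain, the holding times $\tau_i\ge1$ are independent and geometric with success probabilities $\varrho(Y_i)$.

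Put $\delta=c_1m_0/(2c_2)$. By (A5), the jump kernel equals $\delta\eta+(1-\delta)\mathcal R$ for some Markov kernel $\mathcal R$. For independent proposals, a minorization of this kind is lemma 3 of Deligiannidis and Lee (2018).

Following Nummelin (1978), toss an independent coin at every jump. With probability $\delta$, draw the new state from $\eta$ and start a new *cycle*. Otherwise, draw it from $\mathcal R$. The MH path splits into an initial piece of length $T_0$ and i.i.d. cycles, which are independent of that piece. Let $T_k$ be the length of cycle $k$, and let $\xi_k$ be the sum of $X^{(n)}-\mathrm{AC}$ over it. Then $|\xi_{k,j}|\le vT_k$.

**Lemma A.2.**

*(a) $\mathbb ET_0^r$ and $\mathbb ET_1^r$ are finite for $1\le r<\alpha$.*

*(b) $\mathbb E\xi_1=0$, and no component of $\xi_1$ is degenerate.*

*(c) If $\alpha<\infty$, then $\mathbb P(|\xi_{1,j}|>t)\ge t^{-\alpha-o(1)}$ for every $j$.*

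*Proof.* Run the jump chain from $Y_1\sim\eta$, and let $G$ be the number of its states in the first cycle. Then $\mathbb P(G\ge i)=(1-\delta)^{i-1}$ and $T_1=\sum_{i\le G}\tau_i$.

(a) Take $r<r'<\alpha$. Since $\eta\le C\tilde\pi$ and $\tilde\pi$ is invariant, the density of every $Y_i$ is at most $C\tilde\pi\le C'g$. By (A5) and Lemma A.1 (a),
$$\sup_i\mathbb E\tau_i^{r'}\le C\int_EW^{r'}g\,dx<\infty.$$
The inequalities of Minkowski and Hölder give
$$\|T_1\|_r\le\sum_{i\ge1}\|\tau_i\|_{r'}\,(1-\delta)^{(i-1)(1/r-1/r')}<\infty.$$
The same argument applies to $T_0$. The holding time at the initial value has all moments, and by (A5) the next state has density at most $C\eta$.

(b) Iterating $\tilde\pi=\delta\eta+(1-\delta)\tilde\pi\mathcal R$ gives $\sum_{i\ge0}(1-\delta)^i\eta\mathcal R^i=\tilde\pi/\delta$. Therefore,
$$\mathbb E\xi_1=\frac1\delta\int_E\frac{x-\mathrm{AC}}{\varrho(x)}\,\tilde\pi(x)\,dx=0.$$
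The event $\{G=1\}$ has probability $\delta$ and is independent of $(Y_1,\tau_1)$. On it, $\xi_{1,j}=\tau_1(Y_{1,j}-\mathrm{AC}_j)$, which has no atoms.

(c) For large $t$, we have $\eta=g/m_0$ on $B_{2c_2t}$. By (A4), a holding time at a point of this set exceeds $t$ with probability at least $1/2$. Thus

$$\mathbb P(Y_1\in B_{2c_2t},\ \tau_1>t)\ge t^{-\alpha-o(1)}. \tag{A6}$$

If also $G=1$, then $|\xi_{1,j}|>c_0t$. ∎

### A.4. Proof of Theorem 4.1

Write $D_N=N(\widehat{\mathrm{AC}}_N-\mathrm{AC})$, $M_k=\xi_1+\dots+\xi_k$, $\mu=\mathbb ET_1$ and $n=\lfloor N/\mu\rfloor$. Let $\ell$ be the largest $k$ with $T_0+\dots+T_k\le N$, and set $\ell=0$ if $T_0>N$. Then $\ell\le N$ and

$$|D_{N,j}-M_{\ell,j}|\le v\,(T_0+T_{\ell+1}). \tag{A7}$$

*Step 1: replacing $\ell$ by $n$.* Since $\alpha_*>1$, we can choose $1<r'<r<\alpha_*$ with $rr'>\alpha_*$. Put $\Delta=\lceil N^{1/r'}\rceil$. Applying (A1) to $T_k-\mu$ gives
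$$T_0+\dots+T_{n\pm\Delta}=N\pm\mu\Delta+O_{\mathbb P}(N^{1/r}).$$
Hence $|\ell-n|\le\Delta$ with probability tending to one.

Over the window $|k-n|\le\Delta$, the maximum of $|M_k-M_n|$ is $O_{\mathbb P}(\Delta^{1/r})$ by (A1). So is the maximum of $T_{k+1}$, by Markov's inequality and a union bound. By (A7),

$$D_N=M_n+O_{\mathbb P}(N^\chi),\qquad\text{where}\quad\chi=\frac1{rr'}<\frac1{\alpha_*}. \tag{A8}$$

If $\Lambda<2$, then $\alpha>2$, so $\xi_1$ has finite variance. The classical CLT and (A8) prove the first statement of (c).

*Step 2: upper bounds.* Let $1<r<\alpha_*$. By (A7),
$$|D_{N,j}|\le\max_{k\le N}|M_{k,j}|+vT_0+v\max_{1\le k\le N+1}T_k.$$
By (A1) and Lemma A.2, it follows that $\mathbb E|D_{N,j}|^r\le CN$. Thus $D_{N,j}=O_{\mathbb P}(N^{1/r})$. Since $|D_{N,j}|\le vN$, we also have $\mathbb E[(D_{N,j}/N)^2]\le CN^{1-r}$. Letting $r\uparrow\alpha_*$ gives the upper bounds in (a) and (b).

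*Step 3: lower bound in probability.* Let $t=N^{1/\alpha_*-\varepsilon}$ with $0<\varepsilon<1/\alpha_*-\chi$. We claim that $Q(M_{n,j},t)\to0$.

If $\alpha\ge2$, choose a fixed $\lambda>0$ with $Q(\xi_{1,j},\lambda)<1$. Then (A2) gives the bound $Ct/\sqrt n\to0$.

Now let $\alpha<2$. An interval of length $t$ either misses $[-t,t]$ or lies within $[-2t,2t]$. By Lemma A.2 (c),
$$1-Q(\xi_{1,j},t)\ge\min\big\{\mathbb P(|\xi_{1,j}|\le t),\ \mathbb P(|\xi_{1,j}|>2t)\big\}\ge t^{-\alpha-o(1)}.$$
Hence $n\{1-Q(\xi_{1,j},t)\}\ge N^{\alpha\varepsilon-o(1)}\to\infty$, and (A2) with $\lambda=t$ proves the claim.

By (A8),
$$\mathbb P(|D_{N,j}|\le t/4)\le\mathbb P(|M_{n,j}|\le t/2)+o(1)\to0.$$
This completes (a). It also implies the second statement of (c), and the lower bound in (b) when $\alpha\ge2$.

*Step 4: lower bound in (b) for $\alpha<2$.* Put $\vartheta=c_0/(4v)\le1/16$. For $1\le k\le\vartheta N/(2\mu)$, let $A_k$ be the event that

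- $T_0+\dots+T_{k-1}\le\vartheta N$, and
- cycle $k$ starts in $B_{2c_2N}$ with a holding time greater than $N$.

These events are disjoint, because $A_k$ implies $T_k>N$. For large $N$, the law of large numbers shows that the first condition has probability at least $1/2$ for all these $k$. The second condition is independent of the first. By (A6), $\mathbb P(\bigcup_kA_k)\ge N^{1-\alpha-o(1)}$.

On $A_k$, the chain stays at one point of $B_{2c_2N}$ from time $\vartheta N$ to time $N$. Therefore,
$$|D_{N,j}|/N\ge c_0(1-\vartheta)-v\vartheta\ge c_0/2.$$
The mean squared error is thus at least $N^{1-\alpha-o(1)}$. ∎

## Appendix B: Dependence on the portfolio size

We prove Theorem 5.2. Constants now depend on $p$, the margin and the copula parameters, but not on $d$ or $b$.

We use theorem 2, proposition 2 and remark 3 of Deligiannidis and Lee (2018). For an independent proposal with density $g$ and a bounded function $\varphi$ with $\int\varphi\pi=0$, they show that the asymptotic variance $\sigma^2\in[0,\infty]$ satisfies

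$$\int\varphi^2\,\frac{\pi^2}{g}\,dx\ \le\ \sigma^2\ \le\ 2\Big(\sup\frac\pi g\Big)\int\varphi^2\pi\,dx. \tag{B1}$$

### B.1. Bounds on the model

Let $F$ and $f$ be the common marginal distribution function and density. In all three models, we can write
$$X_j=h(Z_j),\qquad Z_j=Z_0+e_j,\qquad h=F^{-1}\circ K,$$
where $K$ is the distribution function of $Z_1$. The standard representations are as follows.

- For the $t$-copula, $Z_0=V\sqrt\rho\,N_0$ and $e_j=V\sqrt{1-\rho}\,N_j$. The $N_j$ are standard normal, $\nu/V^2$ is $\chi^2_\nu$, and all are independent.
- For the Gaussian copula, use the same formulas with $V=1$.
- For the Clayton copula, $\exp(Z_0)$ is gamma with shape $1/\theta$ and unit scale, the $\exp(-e_j)$ are standard exponential, and all are independent. Here $K(z)=(1+e^{-z})^{-1/\theta}$, and we set $V=1$.

Let $f_{i|-i}$ be the conditional density of $X_i$ given $X_{-i}$. Let $H$ be its supremum over $i$, $x_{-i}$ and $x_i\in[v/(2d),2v]$.

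**Lemma B.1.** *We have $v\asymp d$, $H\le d^C$, and $d^{-C}\le f_S(v)\le d^C$.*

*Proof.* Markov's inequality gives $v\le d\,\mathbb EX_1/(1-p)$. If $S\le\varepsilon d$, at least half of the losses are at most $2\varepsilon$. This has probability at most $2F(2\varepsilon)$, which is less than $p$ for small $\varepsilon$. Thus $v\asymp d$.

In the Gaussian and Clayton cases, the conditional density of $Z_i$ given the other $d-1$ components is a mixture of shifts of the density of $e_i$. It is therefore bounded. In the $t$ case, it is a $t_{\nu+d-1}$ density with squared scale at least $(1-\rho)\nu/(\nu+d-1)$, so it is at most $C\sqrt d$.

In all three cases, $C^{-1}\min(K,1-K)^C\le K'\le C$. On $[v/(2d),2v]$, the Pareto margin satisfies $\min(F,1-F)\ge d^{-C}$. The Jacobian $f(x_i)/K'(z_i)$ is thus at most $d^C$ there, which gives $H\le d^C$.

Write $S_{-i}=S-X_i$. Splitting the simplex according to its largest coordinate gives

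$$f_S(s)=\sum_{i=1}^d\mathbb E\Big[f_{i|-i}(s-S_{-i}\mid X_{-i})\,1\big\{s-S_{-i}>\max_{k\ne i}X_k\big\}\Big].$$

For $s\in[v/2,2v]$, each integrand is at most $H$. Hence $f_S(v)\le dH$, and $f_S$ is continuous at $v$ by dominated convergence.

For the lower bound, condition on $(V,e_1,\dots,e_d)$. Then $S=\Sigma(Z_0)$ for the increasing function $\Sigma(z)=\sum_jh(z+e_j)$. We can choose $A$ and $C$, independently of $d$, so that each of the following events has probability at least $3/4$.

1. $\Sigma(-A)<v/2$. The conditional probability of $\{Z_0\ge0\}$ is a positive constant, so $\mathbb EX_1<\infty$ implies $\mathbb Eh(e_1)<\infty$. Thus $\mathbb Eh(e_1-A)\to0$ as $A\to\infty$, and Markov's inequality applies.
2. $\Sigma(A)>2v$. Indeed, $\Sigma(A)\ge(d/2)h(A/2)$ except with probability at most $2\mathbb P(e_1<-A/2)$.
3. The conditional density of $Z_0$ is at least $1/C$ on $[-A,A]$. It suffices to restrict $V$ to a large compact subset of $(0,\infty)$.

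Wherever $\Sigma(z)\le2v$, every loss is at most $2v$, so $\Sigma'(z)\le Cd/f(2v)\le d^C$. With probability at least $1/4$, the conditional density of $S$ is therefore at least $d^{-C}$ throughout $[v/2,2v]$. Thus $f_S\ge d^{-C}$ almost everywhere on that interval, and at $v$ by continuity. ∎

### B.2. Proof of Theorem 5.2

(a) Here $a_j=1$, so $\beta=b$. If $\Lambda>2$, then $\alpha<2$, and Lemma A.1 (b) gives
$$\int_E(x_j-\mathrm{AC}_j)^2\,\frac{\pi^2}g\,dx\ge c_0^2\,t^2g(B_t)\to\infty\qquad(t\to\infty).$$
By (B1), $\sigma_j^2=\infty$.

Suppose now that $\Lambda\le2$, and put $b_+=\sum_kb_k$. Let $s$ have a zero in position $i$ and ones elsewhere. By Theorem 5.1 and its proof, $I(s)\le I_0$, where $I_0$ is $1+1/\nu$, $1+\theta$ or $1/\{\rho(1-\rho)\}$ in the $t$, Clayton and Gaussian cases, respectively. By (2), $b_+-b_i\le2I_0$. Summing over $i$ gives $b_+\le3I_0$.

Put $\bar v=v/d\asymp1$. Let $\mathcal G\subset E$ consist of the points
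$$x_k=\bar v\,(1+t_k-t_{k-1}),\qquad t_0=t_d=0,\quad(t_1,\dots,t_{d-1})\in[0,1/2]^{d-1}.$$
All their coordinates lie in $[\bar v/2,3\bar v/2]$, and $\mathcal G$ has volume $(\bar v/2)^{d-1}$. Under the uniform distribution on $\mathcal G$, each coordinate has variance at least $\bar v^2/48$. Hence

$$\int_{\mathcal G}(x_j-\mathrm{AC}_j)^2\,dx\ge C^{-d}. \tag{B2}$$

Given $(Z_0,V)$, the losses are i.i.d. with a density that is positive and jointly continuous in $(x,Z_0,V)$. Restricting $(Z_0,V)$ to a fixed compact set of positive probability shows that $f_X\ge C^{-d}$ on $\mathcal G$. By Lemma B.1,

$$\pi\ge C^{-d}\quad\text{on }\mathcal G. \tag{B3}$$

Finally, $1/\Gamma(b_k)=b_k/\Gamma(1+b_k)\le2b_k$ and $\prod_kb_k\le(b_+/d)^d$. On $\mathcal G$, therefore,

$$g(x)=v\,\Gamma(b_+)\prod_{k=1}^d\frac{(x_k/v)^{b_k}}{x_k\,\Gamma(b_k)}\le v\,\Gamma(1+b_+)\,b_+^{d-1}\Big(\frac4{\bar v\,d}\Big)^d\le\Big(\frac Cd\Big)^d. \tag{B4}$$

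Substituting (B2)–(B4) into the left side of (B1) gives $\sigma_j^2\ge(d/C)^d$.

(b) For $x\in E$, let $x_i$ be a largest coordinate, so that $x_i\in[v/d,v]$. By Lemma B.1,
$$\frac{\pi(x)}{g_*(x)}\le\frac{d\,f_X(x)}{f_S(v)\,f_{-i}(x_{-i})}\le\frac{dH}{f_S(v)}\le d^C.$$
Since $|x_j-\mathrm{AC}_j|\le v\le Cd$ on $E$, the right side of (B1), with $g_*$ in place of $g$, gives $\sigma_j^2\le d^C$. ∎
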